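# Irreversible loss in optimal probabilistic relaxation labeling

Claude

*Autonomous unpublished manuscript*

*Poole showed that two iterations of incrementally optimal relaxation labeling need not reproduce the posterior probabilities (PPs) given by the data directly. This paper treats any number of iterations, and the limit. For a two-class Markov chain with positive transition probabilities and equal-variance Gaussian data, the first iteration destroys relevant information exactly when the cross-ratio of the transition matrix exceeds 9. No later processing can then bring the error rate down to the Bayes rate.*

*For data whose PPs fill the simplex and are occasionally certain, the same threshold governs the recovery of the PPs in positive reversible chains with any number of classes. For such data an exact threshold is also found for the ferromagnetic Ising model in every dimension. Finally, in the two-class Gaussian case above the threshold, a scheme which first quantises the data is shown to beat every iteration of the "optimal" one.*

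The task considered here is to classify each pixel of an image using evidence from the pixels around it. Pixel $i\in\mathbb Z^d$ has a class $Y_i$, taking one of $m$ values, and data $X_i$. The labels are stationary. Given the labels the $X_i$ are independent, each with a law depending only on $Y_i$. We write $\mathbf D(Y_i|\cdot)$ for a PP vector and put $\mathbf Q_i^0=\mathbf D(Y_i|X_i)$.

In probabilistic relaxation labeling (PRL), each vector is repeatedly replaced by a function of itself and its nearest neighbours. Poole [10] studied the scheme which makes the best possible update at every step. His Theorem 2 says that, for a Markov chain, two such updates fall short of the PP based on five pixels. This leaves open whether further iterations can repair the deficit.

The closest result on the limit that we know of is due to Mossel and Tamuz [9], whose agents estimate one common Gaussian mean by a similar greedy rule. Their limit is suboptimal on a path of four vertices, but optimal on every finite connected vertex-transitive graph. The lower bounds for message passing in [7] and [11] restrict the number of bits held, whereas here precision is unlimited. Information loss in greedy layer-wise training is discussed in [14]. Auto-context [13] consults the data again at every step, and so lies outside our analysis.

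## The incrementally optimal updating (IOU) scheme

Following [10], define

$$\mathbf Q_i^{k+1}=\mathbf D(Y_i\,|\,\mathbf Q_j^k:\ |j-i|_1\le1),\qquad \mathbf F_i^k=\mathbf D(Y_i\,|\,X_j:\ |j-i|_1\le k).$$

The first sequence is IOU and the second is its benchmark. Note that $\mathbf Q^1=\mathbf F^1$. By martingale convergence $\mathbf F_i^k$ tends to $\mathbf F_i^\infty$, the PP given all the data. This is a function of the image $\mathbf Q^0$ (Theorem 1 of [10]).

Call the first iteration *lossless* if $\mathbf F_0^\infty$ is almost surely a measurable function of the *entire* image $\mathbf Q^1$, and *lossy* otherwise. In the lossy case

$$\inf_{k\ge1}E|\mathbf Q_0^k-\mathbf F_0^\infty|^2\ \ge\ E\big|E(\mathbf F_0^\infty|\mathbf Q^1)-\mathbf F_0^\infty\big|^2>0 .$$

Let $e_k$, $\bar e$ and $e_*$ be the least error rates for $Y_0$ attainable from $\mathbf Q_0^k$, from the entire image $\mathbf Q^1$, and from all the data. Then $e_k\ge\bar e\ge e_*$ for every $k\ge1$.

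## Theoretical analysis

### The chain model

By a *chain* we mean a stationary reversible Markov chain of labels on $\mathbb Z$, with priors $\pi$ and transition probabilities $P_{ab}>0$. With the data attached, this is the reversible case of Poole's tooth-comb model. Reversibility is automatic for two classes. The *cross-ratio* of the chain is

$$R=\max_{a,a',b,b'}\frac{P_{ab}P_{a'b'}}{P_{ab'}P_{a'b}} .$$

The labels are independent exactly when $R=1$. For two equally likely classes which persist with probability $p\ge\frac12$, the condition $R>9$ means $p>\frac34$.

Two kinds of data will be needed.

- Two-class data are *smooth* if, under each class $y$, the log-likelihood ratio has a finite mean and a bounded positive $C^1$ density $\rho_y$ on $\mathbb R$, with $|(\log\rho_y)'(h)|\le C(1+|h|)$. Gaussian data with distinct means and a common variance are smooth.
- Data are *partly decisive* if the law of $\mathbf Q_i^0$ has an atom, however small, at a vertex of the simplex, and gives positive probability to every subset of the simplex of positive volume. An example is the pair of densities $(1-|x|)_+$ and $(1-|x-1|)_+$.

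### The context functions in logarithmic form

Let $h_i$ be the log-likelihood vector at pixel $i$, taken modulo constant vectors, and put $f(h)_a=\log\sum_bP_{ab}e^{h_b}$. For a chain, Bayes' rule gives, again modulo constants,

$$\log\mathbf Q_i^1=\log\pi+T(h)_i,\qquad T(h)_i=h_i+f(h_{i-1})+f(h_{i+1}),\tag{1}$$

$$\log\mathbf F_i^k=\log\pi+h_i+a_i+b_i,\qquad a_j=f(h_{j-1}+a_{j-1}),\quad b_j=f(h_{j+1}+b_{j+1}),\tag{2}$$

where $a_{i-k}=b_{i+k}=0$. The map $f$ is bounded and analytic, with $f(0)=0$ and $f'(0)=P$.

Put $\kappa=\frac12\log R$ and $\sigma(t)=1/(1+e^{-t})$, and define

$$w(t)=\sigma(t+\kappa)-\sigma(t-\kappa)=\frac{\sinh\kappa}{\cosh t+\cosh\kappa},\qquad \tau=w(0),\qquad \omega(l)=\int_{-l/2}^{l/2}w .$$

Then $\tau=\tanh(\kappa/2)$, so $R>9$ is equivalent to $\tau>\frac12$.

For two classes, called 0 and 1, we treat $h_i$ and $f$ as scalar log-ratios. In that case

$$f'(h)=s\,w(h-h^*)\tag{3}$$

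for some constant $h^*$ and sign $s=\pm1$. In particular $|f'|\le1$ and $|f''|\le1$.

### Does IOU match the benchmark at any later iteration?

For continuous data it never does.

**Theorem 1** *Take a chain with $R>1$. Suppose that, within some non-empty open subset of the simplex, the law of $\mathbf Q_i^0$ gives positive probability to every set of positive volume. Then, for every $k\ge2$, $\mathbf F_0^k$ is not almost surely a function of $\mathbf Q_{1-k}^1,\dots,\mathbf Q_{k-1}^1$. In particular $\mathbf Q_0^k\ne\mathbf F_0^k$ with positive probability.*

*Proof.* Regard $T$ as a map from $(h_j)_{|j|\le k}$ to $(T(h)_j)_{|j|<k}$, and put $F=\log\mathbf F_0^k$. We examine the Jacobians at two places. The first is $h=0$. The second is the limit in which pixel 0 becomes certain, so that $f'(h_0)\to0$, while all other $h_j$ remain 0.

By reversibility $P$ is diagonalisable modulo constants, with real eigenvalues $|\theta|<1$. In an eigendirection, row $j$ of $T'v$ at the first place is $v_j+\theta v_{j-1}+\theta v_{j+1}$. At the second place the term $\theta v_0$ is absent from rows $\pm1$. At both places $T'$ has full row rank, and $F'v=\sum_j\theta^{|j|}v_j$.

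Suppose the theorem fails. By analyticity $T$ is a submersion on a dense open set. On some open part of this set the continuous function $F$ is almost everywhere a function of $T$, so it is locally constant on the fibres. There, adjoining the rows of $F'$ to $T'$ does not raise the rank. The corresponding minors are analytic, so they vanish everywhere, and also in the limit above. Thus at both places $T'v=0$ implies $F'v=0$. Subtracting row 0 gives

$$\sum_{2\le|j|\le k}\theta^{|j|}v_j=0 .$$

Since $R>1$ we may take $\theta\ne0$. Choose a complex root of $\theta z^2+z+\theta=0$ with $0<|z|\le1$. At the first place use the kernel vector $v_j=z^j+z^{-j}$. At the second use $v_j=z^j-z^{-j}$ for $j>0$, with $v_0=-\theta v_1$ and $v_j=0$ for $j<0$. Together these give $\sum_{j=2}^k(\theta z)^j=0$, which is impossible because $0<|\theta z|<1$. ∎

### Is the deficit ever made good?

Theorem 1 would allow the deficit to tend to zero. Our main result says when the first iteration has already ruled this out.

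**Theorem 2** *Let the labels form a chain with cross-ratio $R$.*

*(a) If $R\le9$, the first iteration is lossless, whatever the data distributions.*

*(b) If $R>9$ and the data are partly decisive, it is lossy.*

*(c) If $R>9$, there are two classes and the data are smooth, it is lossy, and moreover*

$$\inf_{k\ge1}e_k\ \ge\ \bar e\ >\ e_* .$$

Parts (b) and (c) constrain any processing of $\mathbf Q^1$, including processing with memory and unlimited windows. The next three subsections prove the three parts in turn.

### Why is nothing lost when $R\le9$?

We use a strict form of Birkhoff's contraction inequality [3]. For non-negative vectors $\lambda,\lambda'$ with the same support, let $d(\lambda,\lambda')$ be the oscillation of $\log(\lambda'/\lambda)$ on that support. We claim that

$$d(\lambda,\lambda')\le\Delta\quad\Longrightarrow\quad d(P\lambda,P\lambda')\le\omega(\Delta).\tag{4}$$

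Scale so that $r_b=\lambda_b'/\lambda_b\in[1,e^\Delta]$. We must bound $\log(E_ar/E_{a'}r)$, where $E_a$ averages with weights proportional to $P_{ab}\lambda_b$. A ratio of positive linear forms on a cube is greatest at a vertex. So we may take $r=e^\Delta$ on some set of classes and $r=1$ elsewhere.

Let $p,p'$ be the weights of that set under $E_a,E_{a'}$. The cases $p=p'\in\{0,1\}$ are trivial. Otherwise $\operatorname{logit}p-\operatorname{logit}p'\le2\kappa$ by the definition of $R$, and

$$\log\frac{E_ar}{E_{a'}r}=\int_0^\Delta\big[\sigma(t+\operatorname{logit}p)-\sigma(t+\operatorname{logit}p')\big]dt\le\omega(\Delta).$$

This proves (4).

Now let two images of likelihood vectors, $\lambda$ and $\lambda'$, give the same $\mathbf Q^1$. Since $P$ is positive, (1) shows that their supports agree and that $\Delta=\sup_id(\lambda_i,\lambda_i')$ is finite. By (1) and (4), $\Delta\le2\omega(\Delta)$. But when $R\le9$ we have $2\omega(\Delta)<\Delta$ for all $\Delta>0$. Hence $\Delta=0$.

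The Borel map from $\mathbf Q^0$ to $\mathbf Q^1$ is therefore injective, and so has a measurable inverse. This proves (a). ∎

### Can a sealed region hide its data?

The following lemma holds for any stationary nearest-neighbour Markov field on $\mathbb Z^d$ in which all finite label patterns have positive probability. Suppose the data are partly decisive. Call a finite set $W$ *sealed* if $\mathbf Q^0$ equals the distinguished vertex at every pixel of the outer boundary of $W$. On this event, let $T_W$ be the map from $(h_i)_{i\in W}$ to $(\log\mathbf Q_i^1)_{i\in W}$.

**Lemma 1** *If $\det T_W'$ is negative at some point, for some $W$, the first iteration is lossy.*

*Proof.* The smooth map $T_W$ differs from the identity by a bounded map, so it is proper and has degree one. By Sard's theorem some regular value has a preimage with negative determinant. The signs of the preimages sum to one, so there is another preimage. Thus two disjoint open sets are mapped diffeomorphically onto the same open set.

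When $W$ is sealed, its data have no effect on $\mathbf Q^1$ outside $W$. By the Markov property, $(\mathbf F_i^\infty)_{i\in W}$ is then the gradient of a finite log-partition function of $(h_i)_{i\in W}$. That function is strictly convex modulo constants, so these PPs determine $(h_i)_{i\in W}$.

Suppose the first iteration were lossless. Condition on the labels and on the data outside $W$, with $W$ sealed. We obtain a function $\psi$ with $\psi(T_W(h))=h$ for Lebesgue-almost every $h$. This cannot hold on both open sets. ∎

To prove (b), take $W=\{1,\dots,r\}$ and classes $a,a',b,b'$ attaining $R$. Pass to the limit in which the data allow only $a,a'$ at odd pixels and only $b,b'$ at even pixels.

At an even pixel $j$, the limit of $f'(h_j)$ is the rank-one map $v\mapsto(v_b-v_{b'})p_j$, where

$$p_j(c)=\frac{P_{cb}\lambda_b}{P_{cb}\lambda_b+P_{cb'}\lambda_{b'}} .$$

Choose $\lambda_b/\lambda_{b'}$ so that $p_j(a)-p_j(a')=\tau$. Reversibility gives the same cross-ratio when the two pairs are exchanged, so the odd pixels can be treated likewise.

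By the identity $\det(\mathrm{Id}+UV)=\det(\mathrm{Id}+VU)$, the limit of $\det T_W'$ is the $r\times r$ tridiagonal determinant with 1 on the diagonal and $\tau$ beside it. This equals

$$\tau^r\,\frac{\sin(r+1)\vartheta}{\sin\vartheta},\qquad \cos\vartheta=\frac1{2\tau}.$$

Since $0<\vartheta<\pi/3$, it is negative for some $r$. By continuity Lemma 1 applies, and (b) follows. ∎

### What if no pixel is certain?

Smooth data never seal a region, so a change within it always leaks into the surrounding PPs. We shall find two data patterns which would be confused if sealed and which call for opposite decisions. We then cancel the leak by an exponentially decaying change to the remaining data. Indistinguishable pairs of this homoclinic kind were used by Lalley and Nobel [8] in another estimation problem.

Throughout this subsection there are two classes and $\tau>\frac12$. For $u\in\mathbb R^r$, let $T_r(u)$ be (1) on pixels $1,\dots,r$, with $u_0=u_{r+1}=+\infty$. The corresponding full log-odds at pixel 1 is

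$$L(u)=\log(\pi_1/\pi_0)+f(\infty)+u_1+b_1,\qquad b_r=f(\infty),\quad b_{j-1}=f(u_j+b_j).$$

**Lemma 2** *For some $r$ there are $u,u'\in\mathbb R^r$ with $T_r(u)=T_r(u')$ and $L(u)>0>L(u')$, such that $T_r'$ is invertible at both points.*

*Proof.* Define the *mass* of an interval $J$ to be $\int_J|f'|$. By (3), an interval of length $l$ has mass $\omega(l)$ when centred at $h^*$. As its midpoint moves away on either side, the mass falls to zero with non-zero derivative. Also $\omega(l)/l\to\tau$ as $l\to0$.

*Constructing a pair.* Choose $r$ with $2\tau\cos(\pi/r)>1$. Put

$$\alpha_j=\varepsilon\sin\frac{\pi(j-1)}r\quad(2\le j\le r),\qquad \alpha_0=\alpha_{r+1}=0 .$$

For any $\alpha_1\ge0$ and $2\le j\le r$ we have $\alpha_{j-1}+\alpha_{j+1}\ge2\cos(\pi/r)\alpha_j$. So for small $\varepsilon>0$, whatever the value of $\alpha_1\ge0$,

$$0<\alpha_j<\omega(\alpha_{j-1}+\alpha_{j+1})\qquad(2\le j\le r).$$

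Let $J_1$ have length $\alpha_2$ and an arbitrary midpoint $t$, and let $\alpha_1>0$ be its mass. For $j\ge2$ choose $J_j$ of length $\alpha_{j-1}+\alpha_{j+1}$ and mass $\alpha_j$. There are exactly two choices, with midpoints on opposite sides of $h^*$.

Name the endpoints of $J_j$ as $u_j,u_j'$ so that $f(u_j')-f(u_j)=(-s)^j\alpha_j$. Then

$$u_j'-u_j=-(-s)^{j+1}(\alpha_{j-1}+\alpha_{j+1}),$$

which says precisely that $T_r(u)=T_r(u')$.

*Separating the decisions.* Make the choices in the order $j=r,\dots,2$. At stage $j$ the number $b_j$ is already known. Choose the side on which translation by $b_j$ does not bring the midpoint closer to $h^*$. Then $J_j+b_j$ has mass at most $\alpha_j$.

Let $b_j'$ be computed from $u'$. We claim that

$$b_{j-1}'-b_{j-1}=(-s)^j\beta_j,\qquad 0<\beta_j\le\alpha_j\qquad(2\le j\le r),$$

with $\beta_j<\alpha_j$ when $j<r$. For $j=r$ this holds because $b_r'=b_r$.

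Let $j<r$ and assume the claim for $j+1$. Then $b_j'-b_j$ is non-zero, opposite in sign to $u_j'-u_j$, and smaller in magnitude. So $u_j'+b_j'$ lies strictly between $u_j+b_j$ and $u_j'+b_j$. This gives the claim for $j$.

It follows that $L(u')-L(u)=\beta_2-\alpha_2<0$ for every $t$. As $t$ varies only $J_1$ and $J_2$ move. They do so continuously, since $b_2$ and hence the side of $J_2$ stay fixed. Because $L(u)+L(u')=2t+O(1)$, this sum vanishes for some $t$. For that $t$ we have $L(u)>0>L(u')$.

*Invertibility.* First, each fibre $\{T_r=\ell\}$ is countable. Its first $r-1$ equations determine $u_2,\dots,u_r$ analytically from $u_1$, on an open subset of $\mathbb R$. Along any component of that subset some coordinate is unbounded, whereas the fibre is bounded. So the last equation does not hold identically on a component, and its solutions there are isolated.

Now freeze the choices of side and vary $(t,\alpha_2,\dots,\alpha_r)$ slightly. The pair $(u,u')$ is a smooth injective function of these $r$ parameters, and retains the properties already obtained. Each of $u$ and $u'$, as a function of the parameters, therefore has countable fibres. By the constant rank theorem each is a local diffeomorphism on a dense open set.

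Finally, $\det T_r'$ is analytic and tends to 1 as all coordinates tend to $+\infty$. Its zero set is thus nowhere dense, and both points can be made to avoid it. ∎

Cancelling the leak requires control of the inverse of $T'$, which is in effect a random Schrödinger operator. Exponential decay of such inverses in one dimension is a known form of Anderson localisation. We prove the uniform version needed here, using the fractional moments of Aizenman and Molchanov [1], the high barriers of Simon and Spencer [12], and a finite-size criterion in the manner of [2].

Fix $C_0$, $r$ and two laws of unbounded support. Call independent real variables $V_i$ *admissible* if

- $\Pr(V_i\in J)\le C_0|J|^{1/2}$ for every $i$ and every interval $J$;
- each $V_i$ with $i\notin[0,r+1]$ has one of the two given laws.

For a finite interval of pixels $I$ with adjacency matrix $A$, put $G_I=(\operatorname{diag}V+A)^{-1}$. This exists almost surely, since the $V_i$ are independent and have no atoms.

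**Lemma 3** *There are $C,\gamma>0$ such that $E|G_I(x,y)|^{1/4}\le Ce^{-\gamma|x-y|}$ for all admissible sequences, all $I$ and all $x,y\in I$.*

*Proof.* We have $G_I(x,x)=1/(V_x-\xi)$, where $\xi$ does not involve $V_x$. Given the other variables, therefore, $\Pr(|G_I(x,x)|>t)\le C_0(2/t)^{1/2}$. So the conditional moments of orders $\frac13$ and $\frac14$ are bounded by a constant.

The same holds for the inverse $G^{(y)}$ obtained after deleting pixel $y$. For $x\ne y$, Schur's formula gives

$$G_I(x,y)^2=G_I(y,y)\big(G_I(x,x)-G^{(y)}(x,x)\big).$$

By the Cauchy–Schwarz inequality,

$$E|G_I(x,y)|^{1/3}\le C,\tag{5}$$

with $C$ depending only on $C_0$.

For $x<j<y$, let $G_-$ and $G_+$ be the inverses for the parts of $I$ to the left and right of $j$. Then

$$G_I(x,y)=G_-(x,j-1)\,G_I(j,j)\,G_+(j+1,y),\tag{6}$$

$$G_I(j,j)^{-1}=V_j-G_-(j-1,j-1)-G_+(j+1,j+1).$$

Let $g(n)$ be the supremum of $E|G_I(x,y)|^{1/4}$ over all cases with $y-x\ge n$. Integrate (6) over $V_j$ first. The two remaining factors are independent, so

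$$g(n+n'+2)\le C_1g(n)g(n').\tag{7}$$

Next we show that $g(n)\to0$. Fix a large $N$, and let $j$ be the first pixel in $(x,y)\setminus[0,r+1]$ with $|V_j|>N$. It exists with probability tending uniformly to one as $y-x\to\infty$.

Given $j$, the other variables remain independent and satisfy the interval bound with $2C_0$. By (5), the four entries of $G_\pm$ displayed above are all at most $N^{1/3}$ in modulus, except with probability $CN^{-1/9}$. When they are, $|G_I(x,y)|\le2N^{-1/3}$. So $G_I(x,y)\to0$ uniformly in probability, and (5) supplies the uniform integrability needed for $g(n)\to0$.

Choose $n_0$ with $C_1g(n_0)\le\frac12$. Then (7) gives $g(n+n_0+2)\le g(n)/2$ for all $n$, as required. ∎

Let $I=[-n,n]$ with $n\ge r+2$. Fix the data outside $I$, so that (1) defines $T:\mathbb R^I\to\mathbb R^I$. Its Jacobian is $K(h)=\mathrm{Id}+A\operatorname{diag}f'(h)$. With $V_i=1/f'(h_i)$,

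$$K(h)^{-1}=\mathrm{Id}-AG_I .\tag{8}$$

Put $\langle y\rangle=1+|y|$ and $\|v\|_\gamma=\max_xe^{\gamma|x|}|v_x|$. Call $h$ *$B$-good* if $K(h)$ is invertible and

$$|K(h)^{-1}(x,y)|\le B\langle y\rangle^8e^{-2\gamma|x-y|}\qquad(x,y\in I).$$

If the $V_i$ are admissible, then Lemma 3, (8) and Markov's inequality give

$$\Pr(h\text{ is not }B\text{-good})\le CB^{-1/4}\sum_{x,y}\langle y\rangle^{-2}e^{-\gamma|x-y|/2}\le C'B^{-1/4}.\tag{9}$$

**Lemma 4** *There are $C,\eta>0$, depending only on $B$ and $\gamma$, such that for every $B$-good $h$:*

*(i) $T$ is injective on $\{h+\delta:\|\delta\|_\gamma\le\eta\}$;*

*(ii) if $\|v\|_{2\gamma}\le\eta$, then $T(h+\delta)=T(h)+v$ for some $\delta$ with $\|\delta\|_\gamma\le C\|v\|_{2\gamma}$;*

*(iii) $|\det K(h+\delta)/\det K(h)-1|\le\exp(C\|\delta\|_\gamma)-1$ for every $\delta$.*

*Proof.* Since $|x|\le|x-y|+|y|$, goodness gives

$$\|K(h)^{-1}v\|_\gamma\le B\sum_y\langle y\rangle^8e^{-\gamma|y|}\,\|v\|_{2\gamma}.$$

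Put $N(\delta)=T(h+\delta)-T(h)-K(h)\delta$. As $|f''|\le1$,

$$\|N(\delta)-N(\delta')\|_{2\gamma}\le2e^{2\gamma}\max(\|\delta\|_\gamma,\|\delta'\|_\gamma)\,\|\delta-\delta'\|_\gamma .$$

Hence $K(h)^{-1}N$ has Lipschitz constant at most $\frac12$ on a small $\|\cdot\|_\gamma$-ball. This gives (i). Applying the contraction principle to $\delta\mapsto K(h)^{-1}(v-N(\delta))$ gives (ii).

For (iii), put $Z=K(h)^{-1}(K(h+\delta)-K(h))$. Goodness and $|f''|\le1$ give $\sum_{x,y}|Z_{xy}|\le C\|\delta\|_\gamma$. Expanding the determinant gives $|\det(\mathrm{Id}+Z)-1|\le\exp(\sum|Z_{xy}|)-1$. ∎

*Proof of Theorem 2(c).* Condition on all the labels and on the data outside $I$. The vector $h\in\mathbb R^I$ then has density $p(h)=\prod_i\rho_{y_i}(h_i)$. No constant below depends on $n$ or on this conditioning. We choose $B$ first and then a large height $M$.

*Step 1: exchanging the patterns.* By Lemma 2 there are a small open box $U$ around $u$, a constant $c_1>0$, and a bi-Lipschitz diffeomorphism $\Phi$ from $U$ onto a neighbourhood of $u'$, such that on $U$

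$$T_r\circ\Phi=T_r,\qquad L\ge3c_1,\qquad L\circ\Phi\le-3c_1 .$$

Let $\mathcal A_\pm$ be the event that $h_0,h_{r+1}\ge M/2$ and $\pm L(h_1,\dots,h_r)\ge2c_1$. The function $f$ is bounded, is 1-Lipschitz, and satisfies $|f(h)-f(\infty)|\le Ce^{-h}$. So for large $M$, (2) shows that the log-odds of $\mathbf F_1^\infty$ is at least $c_1$ on $\mathcal A_+$ and at most $-c_1$ on $\mathcal A_-$.

Let $\mathcal E\subset\mathcal A_+$ be the set where $(h_0,\dots,h_{r+1})\in[M,M+1]\times U\times[M,M+1]$. For $h\in\mathcal E$ define $\tilde h$ by

$$(\tilde h_1,\dots,\tilde h_r)=\Phi(h_1,\dots,h_r),$$

$$\tilde h_0=h_0+f(h_1)-f(\tilde h_1),\qquad \tilde h_{r+1}=h_{r+1}+f(h_r)-f(\tilde h_r),$$

leaving the other coordinates alone. This map is bi-Lipschitz in $\|\cdot\|_\gamma$, and $\|\tilde h-h\|_\gamma$ is bounded, both uniformly in $M$. The vectors $T(h)$ and $T(\tilde h)$ differ only at pixels $-1,1,r,r+2$, and

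$$\|T(h)-T(\tilde h)\|_{2\gamma}\le Ce^{-M}.\tag{10}$$

*Step 2: many configurations are good.* Let $\mu$ be the product probability measure on $\mathcal E$ which is uniform in coordinates $0,\dots,r+1$ and has density $\rho_{y_i}$ in each other coordinate. Its image under $h\mapsto\tilde h$ is at most $C\mu'$, where $\mu'$ is a product measure of the same form on another box. Neither $C$ nor the side lengths of that box depend on $M$.

By (3), $V_i$ is a non-constant affine function of $\cosh(h_i-h^*)$. The preimage of an interval $J$ under this function has Lebesgue measure at most $C|J|^{1/2}$. All the coordinate densities are bounded, so the $V_i$ are admissible under both $\mu$ and $\mu'$, uniformly in $M$.

Let $\mathcal G$ consist of those $h\in\mathcal E$ for which $h$ and $\tilde h$ are both $B$-good and $|h_x|\le B\langle x\rangle^2$ for all $x\notin[0,r+1]$. By (9) and the finiteness of the means, we can fix $B$, independently of $M$, so that $\mu(\mathcal G)\ge\frac12$.

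*Step 3: cancelling the leak.* Let $M$ be large and $h\in\mathcal G$. Applying Lemma 4(ii) at $\tilde h$, and using (10), we obtain a point $S(h)$ with

$$T(S(h))=T(h),\qquad \|S(h)-\tilde h\|_\gamma\le Ce^{-M},\qquad S(h)\in\mathcal A_- .$$

The map $S$ is injective when $M$ is large. Indeed, if $S(h)=S(h')$ then $\|\tilde h-\tilde h'\|_\gamma\le2Ce^{-M}$, and so $\|h-h'\|_\gamma\le\eta$. Since also $T(h)=T(h')$, Lemma 4(i) gives $h=h'$.

Applying Lemma 4(iii) at $h$ and at $\tilde h$ gives, again for large $M$,

$$0<|\det K(S(h))|\le C|\det K(h)| .\tag{11}$$

Now fix $M$. We also have

$$p(S(h))\ge c\,p(h)\tag{12}$$

for some $c>0$. To see this, note that coordinates $0,\dots,r+1$ stay in a fixed compact set, on which both densities are bounded above and below. The other coordinates change $\log p$ by at most $C\sum_x\langle x\rangle^2e^{-\gamma|x|}$, by smoothness of the data. The lower bound on that compact set also gives $\Pr(\mathcal G)\ge c'\mu(\mathcal G)\ge c'/2$ for some $c'>0$.

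*Step 4: the error rate.* For a Borel set $\mathcal B$ of regular points, the change-of-variables formula shows that the measure $\Pr(h\in\mathcal B,\ T(h)\in d\ell)$ has density

$$\sum_{h\in\mathcal B:\ T(h)=\ell}\frac{p(h)}{|\det K(h)|}.$$

Within each fibre, $S$ injects $\mathcal G$ into the regular points of $\mathcal A_-$. By (11) and (12) there is therefore $c_2\in(0,1]$ such that, for every Borel set $D$,

$$\Pr(\mathcal A_-,\ T\in D)\ge c_2\Pr(\mathcal G,\ T\in D).$$

Consequently

$$\Pr(\mathcal A_+,\ T\notin D)+\Pr(\mathcal A_-,\ T\in D)\ge c_2\Pr(\mathcal G)\ge c_3>0 .$$

The bound is uniform, so it survives averaging over the labels and the outside data.

Take any rule for $Y_1$ based on $(\mathbf Q_i^1)_{i\in I}$, and let $D$ be the set of values of $T$ at which it declares class 1. With probability at least $c_3$ it contradicts the Bayes rule while the full log-odds has modulus at least $c_1$. Its error rate is thus at least $e_*+c_3\tanh(c_1/2)$.

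Let $n\to\infty$. Martingale convergence and stationarity give the same lower bound for $\bar e$. A lossless first iteration would have $\bar e=e_*$, so the iteration is lossy. ∎

### What of images in two or more dimensions?

Let the labels $\pm1$ follow the nearest-neighbour ferromagnetic Ising model on $\mathbb Z^d$, in zero field and at any finite positive coupling, taken as the limit of boxes with free boundary [5]. Let $\chi=E(Y_iY_j)$ for neighbours $i,j$.

**Theorem 3** *For this model the first iteration is lossless, whatever the data distributions, if $2d\chi\le1$. If $2d\chi>1$ and the data are partly decisive, it is lossy.*

In the plane, the threshold is crossed when neighbouring labels agree with probability above $\frac58$.

We use the following case of an inequality of Ding, Song and Sun [4, Theorem 1.1]. In a finite ferromagnetic Ising model with arbitrary external fields in $[-\infty,\infty]$, fix one spin first at $-1$ and then at $+1$. The resulting increase in the mean of any other spin is at most its value in zero field.

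*Proof.* The log-odds of $\mathbf Q_i^1$ is $h_i+\varphi((h_j)_{j\sim i})$, where $\varphi$ is bounded and continuous on $[-\infty,\infty]^{2d}$. Let $\Pr_h$ be the prior reweighted by the likelihoods of the neighbours of $i$. Differentiation gives

$$\Gamma_{ij}:=\frac{\partial\varphi}{\partial h_j}={\Pr}_h(Y_j=1|Y_i=1)-{\Pr}_h(Y_j=1|Y_i=-1).$$

This equals $\chi$ when all those neighbours have $h=0$. The quoted inequality, passed to the limit of boxes, gives $\Gamma_{ij}\le\chi$ in general.

Also $\Gamma_{ij}>0$ when $h_j$ is finite. For by the FKG inequality [5], raising $Y_i$ stochastically raises the other neighbours of $j$. The probability that $Y_j=1$, given all its neighbours, is strictly increasing in each of them.

Suppose $2d\chi\le1$, and let $h,h'$ give the same $\mathbf Q^1$. Their infinite entries agree, and the supremum $\Delta$ of their other differences is finite. By monotonicity,

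$$\Delta\le\max_{g\in[-\infty,\infty]^{2d}}\big[\varphi(g+\Delta\mathbf 1)-\varphi(g)\big].$$

The function $t\mapsto\varphi(g+t\mathbf 1)$ is bounded and analytic, with derivative at most 1. That derivative cannot equal 1 throughout an interval. So if $\Delta>0$ the maximum, which is attained, is less than $\Delta$. Hence $\Delta=0$, and we conclude as in Theorem 2(a).

Suppose instead that $2d\chi>1$. Seal a large box $W$ and put $h_i=t\ge0$ throughout it. Then $T_W'=\mathrm{Id}+\Gamma(t)$, where $\Gamma(t)$ is non-negative and irreducible. Let $\varrho(t)$ be its Perron eigenvalue.

The principal submatrix of $\Gamma(0)$ on the interior of $W$ is $\chi$ times the adjacency matrix. So $\varrho(0)>1$ when $W$ is large. On the other hand $\varrho(t)\to0$ as $t\to\infty$.

At $t_0=\sup\{t:\varrho(t)>1\}$ the eigenvalue 1 is simple, and all others have real part below 1. At nearby $t$ with $\varrho(t)>1$ we therefore have $\det(\mathrm{Id}-\Gamma(t))<0$. Conjugation by the chequerboard signs changes $\Gamma$ to $-\Gamma$, so this determinant equals $\det T_W'$. Lemma 1 completes the proof. ∎

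## Relaxation from quantised data

Some continuity of the data is needed in Theorems 1 and 2(c). With finitely many data values, a real-valued PP can identify the values which produced it. Generic revelation of this sort was observed by Geanakoplos and Polemarchakis [6] for the exchange of opinions. Here it leads to a scheme which does better than IOU.

Call an output *honest* if it equals the PP of the label given that output.

**Theorem 4** *Take a two-class chain with $R>1$.*

*(a) Suppose the data take $n$ values, with likelihood ratios $z\in(0,\infty)^n$ lying outside a Lebesgue-null set which depends only on $P$ and $n$. Then $\mathbf Q^k=\mathbf F^k$ for every $k$.*

*(b) For smooth data and any $\varepsilon>0$, some PRL scheme with honest outputs has error rate below $e_*+\varepsilon$ after finitely many iterations.*

*Proof.* (a) By induction on $k$, it suffices that $(\mathbf F_{-1}^k,\mathbf F_0^k,\mathbf F_1^k)$ should determine the word $x_{-k-1},\dots,x_{k+1}$. For a fixed word the three odds are rational functions of $z$. Distinct rational functions agree only on a null set, and there are countably many pairs of words. So we need only show that the three *functions* determine the word.

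By (2), the odds at $i$ is $(\pi_1/\pi_0)z_{x_i}e^{a_i+b_i}$. Its lowest-order term at $z=0$ identifies $x_i$. Thus $x_{-1},x_0,x_1$ and the three functions $a_i+b_i$ are known.

The function $t\mapsto f(\log t)$ is analytic at 0, with non-zero derivative there. Induction in (2) shows that, for $1\le\nu\le k$, the Taylor term of $b_i$ of degree $\nu$ is

$$c\,z_{x_{i+1}}\cdots z_{x_{i+\nu}}+(\text{a polynomial determined by }x_{i+1},\dots,x_{i+\nu-1}),$$

where $c\ne0$ does not depend on the word. The mirror statement holds for $a_i$. If $x_{-\nu},\dots,x_\nu$ are known, the terms of degree $\nu$ at $i=1$ and $i=-1$ therefore identify $x_{\nu+1}$ and $x_{-\nu-1}$. This proves (a).

(b) By martingale convergence, we can choose $k$ and a partition of the $h$-axis into $n\ge2$ intervals so that $\mathbf F^k$ for the quantised data has error rate below $e_*+\varepsilon$. The likelihood ratio $z_j$ of cell $j$ is an average of $e^h$ over that cell, so $\log z_j$ lies in its interior.

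Transfer the interval $[\log z_{j+1},\log z_{j+1}+t_j]$ from cell $j+1$ to cell $j$, with indices taken modulo $n$. At $t=0$ the Jacobian of the new ratios with respect to $t$ is diagonal. Its $j$th entry is a positive multiple of $z_{j+1}-z_j\ne0$.

Small positive $t$ therefore yield an open set of ratios. Choose one with distinct entries, outside the null set of (a), and with the error rate still below $e_*+\varepsilon$.

Let the first iteration output the PP given the pixel's own cell. Then run $k$ iterations of IOU for the quantised model. Every output is honest, and by (a) the last is $\mathbf F^k$ for that model. ∎

When $R>9$, Theorem 2(c) lets us take $\varepsilon=\bar e-e_*$. The resulting scheme is strictly more accurate than *every* iteration of IOU. So the inference in [10], that a limitation of IOU binds all PRL schemes, is not valid. The limitations proved here bind all schemes which begin with the optimal first update and use only its output thereafter.

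## Conclusions

Poole's two-iteration theorem has been strengthened as follows.

- For positive reversible chains with dependent labels, and data whose PPs fill an open set, IOU differs from the single-stage function at every iteration after the first (Theorem 1).
- For two classes and smooth data, the first iteration is lossy exactly when $R>9$. The error rate then stays a fixed amount above the Bayes rate under all further processing (Theorem 2).
- For partly decisive data, the exact condition for loss in the PPs is $R>9$ for positive reversible chains with any number of classes, and $2d\chi>1$ for the zero-field ferromagnetic Ising model (Theorems 2 and 3).
- For two classes, smooth data and $R>9$, an honest scheme which begins by quantising is better than IOU (Theorem 4).

The size of the gap has not been estimated. Below the threshold the first iteration retains everything, but we have not determined whether IOU then converges to $\mathbf F^\infty$. Loss for Gaussian data with more than two classes, or in more than one dimension, also remains open.
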